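\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\reg}{\operatorname{Reg}_T}

\title{Multi-Armed Bandits With a Library of Surrogate Rewards:\\ The Exact Price of Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions from a machine learning model can lower the regret of a multi-armed bandit even when they are badly biased. In practice the model must be picked from many candidates, using the very pulls that it is meant to save. We determine what this costs. Rewards have arbitrary fixed laws on $[0,1]$, the horizon $T$ is known, the library holds $M=T^{\ell+o(1)}$ models, and each arm has about $\nu\log T$ unlabeled offline units, with $0\le\nu\le\infty$. We fix the joint law of the reward and one model and take the worst case over the rest of the library. The optimal coefficient of $\log T$ in the regret is then given by a single-letter formula, in which $\ell$ bounds a conditional mutual information. One algorithm, based on defensive forecasting, attains it for all laws and all $\ell$ and $\nu$. For binary rewards and $\nu>0$, an improvement on the Lai--Robbins bound for an arm can be guaranteed exactly when $\ell$ is smaller than the mutual information between reward and model, divided by the arm's Lai--Robbins divergence. When $\nu=\infty$, the library adds at most $\sqrt{\log M\log T}$ per arm to a variance-based regret bound, whatever the gap, and this order is attained. Finally, when all arms share the features and one model, pulls of the best arm can pay for the selection. For finitely valued rewards we find the exact constant in this case too, for superpolynomial libraries of size $\exp(T^{\alpha+o(1)})$ with $\alpha<1$, and no offline data are needed.
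\end{abstract}

\section{Introduction}
A multi-armed bandit (MAB) algorithm buys information by pulling arms that are probably inferior. Lai and Robbins \cite{LR} found the price: over $T$ rounds, each suboptimal arm must be pulled about $\log T/\K$ times, where $\K$ is a Kullback--Leibler divergence. Ji, Pan, Zhu and Lei \cite{JPZL} showed that a machine learning (ML) model can lower this price. In their setting each pull reveals a prediction, the \emph{surrogate reward}, along with the true reward, and the same prediction is available for a pool of offline units. Its bias is unrestricted. Suppose it is jointly Gaussian with the reward, with correlation $\rho$, and the pool has $\Omega((\log T)^{4/3})$ units. Then the optimal regret is that of an ordinary Gaussian bandit whose variance has been multiplied by $1-\rho^2$.

That theory starts once a good model has been chosen, and choosing one is a statistical problem of its own. The arms of an experiment are new, so there is no labeled history on which to compare candidates. The candidates are also numerous. They differ in base model, prompt and feature set, and a model with $B$ adjustable bits is already a library of $2^B$ models. The two uses of surrogates described in \cite{JPZL} lead to two versions of the problem.
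\begin{itemize}
\item (Arm-specific models) Each arm may need a different model. The only evidence about which one comes from the $O(\log T)$ pulls of that arm, and the same pulls must also show that the arm is suboptimal.
\item (One model for all arms) A single model of the units predicts the rewards of every arm. The best arm then supplies labels at no regret, but only after the decision maker is confident enough to keep pulling it.
\end{itemize}
The obvious remedy is a union bound over the $M$ models. It replaces $\log T$ by $\log(MT)$ and quickly erases the gain. We show that the true price can be far smaller, and we compute it.

\subsection{Main contributions}
Our main result is the optimal regret constant for arm-specific models (Theorems \ref{thm:upper} and \ref{thm:lower}). Let $R$ be the reward of a suboptimal arm and $S$ the output of one model in the library. Let $N$ be the offline sample size and $\mu^\star$ the best mean. To first order, the number of pulls required in the worst library containing $S$ is the largest $n$ for which some auxiliary variable $U$ and some law $Q$ of $(R,U)$ satisfy
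\[
\E_Q R\ge\mu^\star,\qquad n\,I(R;S\mid U)\le\log M,\qquad n\,D(P_{RU}\|Q)+N\,D(P_U\|Q_U)\le\log T .
\]
Thus not knowing the model has the effect of replacing it by a degraded surrogate $U$, which misses $(\log M)/n$ nats about each reward. The confidence level stays at $\log T$. We need neither Gaussianity nor batching, and we do not assume that any model is well specified.

The upper bound is attained by the Defensive Forecasting Upper Confidence Bound (DF-UCB) algorithm. It never selects a model. It builds a forecast to which no model can add more than about $\log M$ nats in total, and uses this forecast as the surrogate. The lower bound hides $S$ among decoys that are conditionally independent given $U$. From the formula we derive an exact threshold on the size of a useful library for binary rewards (Corollary \ref{cor:threshold}) and a gap-free selection cost of order $\sqrt{\log M\log T}$ (Corollary \ref{cor:variance}).

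We then treat one model for all arms and libraries of size $\exp(T^{\alpha+o(1)})$ (Theorem \ref{thm:shared}). The constant is now governed by variables that make $S$ conditionally independent of the reward of the \emph{best} arm, and by the exploration needed before that arm has produced enough labels. The lower bound in this part assumes finitely valued rewards.

All results are first-order asymptotics with fixed arms and gaps. They are sharp oracle inequalities: the benchmark model is fixed, and optimality refers to the worst case over the other models. A particular library may allow smaller regret.

\subsection{Related works}
The closest work is \cite{JPZL}, which has one model and jointly Gaussian data. Our rewards are bounded, so its Gaussian theorems are not special cases of ours. Bandits with control variates of known mean were introduced in \cite{VH}. Related settings include parametrized bandits \cite{VDSL}, Gaussian process bandits \cite{CT,HFZH} and contextual bandits \cite{SSMN}. Wei, Luo and Agarwal \cite{WLA} study minimax rates for contextual bandits with several loss predictors. Prediction-powered inference \cite{PPI} has versions with trained predictors \cite{ZC} and with several predictors \cite{AMPPI}. We know of no published optimal regret constant for a library that grows with the horizon.

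Our tools have well-known ancestors. The forecaster is an instance of defensive forecasting \cite{VTS}, derived by Hart's minimax argument for calibration (see \cite{FV}). Its guarantee is a mutual information form of multicalibration \cite{HKRR,GKR} and of calibeating \cite{FH,LNPR}. The index is a two-sample version of empirical KL-UCB \cite{CGMMS}. Its coverage proof combines an information projection in the spirit of \cite{Csiszar} with the averaging used for two-sample e-variables \cite{TLG}. The lower bounds add Wyner's soft-covering idea \cite{Wyner} to the change of measure of \cite{LR,BK}. Auxiliary variables under an information constraint are familiar from distributed testing \cite{AC} and the information bottleneck \cite{TPB}. What is new is the regret formula, and the fact that the forecasting guarantee and the covering construction match exactly.

\section{Preliminaries}
\subsection{Standard MAB setting and UCB algorithms}
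There are $K$ arms. Successive pulls of arm $k$ return i.i.d.\ rewards in $[0,1]$ with law $F_k$ and mean $\mu_k$, independently across arms. Write $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$, and let $k^\star$ be a best arm. If $n_k(t)$ counts the pulls of arm $k$ in the first $t$ rounds, the regret is
\[
\reg=\sum_k\Delta_k\,n_k(T).
\]
Policies know $T$ and may be randomized. We write $D$ for Kullback--Leibler divergence, $\kl(p,q)$ for its value on Bernoulli laws, and $I$ for mutual information. Logarithms are natural, subscripts on a law denote marginals, and $0\cdot\infty=0$.

Without surrogates, and for $\mu^\star<1$, the optimal number of pulls of a suboptimal arm is $(1+o(1))\log T/\K^0_k$ \cite{BK,HT}, where
\[
\K^0_k=\inf\{D(F_k\|G): G\text{ is a law on $[0,1]$ with mean at least }\mu^\star\}.
\]
Empirical KL-UCB attains it by giving each arm the largest mean in a divergence ball around its empirical law \cite{CGMMS}.

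\subsection{MAB with a library of surrogate rewards}
A library of $M$ fixed models is given. Each pull of arm $k$ reveals the reward $R$ and the vector $X=(X^1,\dots,X^M)\in[0,1]^M$ of surrogate rewards for the same unit. The pairs $(R,X)$ of an arm are i.i.d.\ with an arbitrary unknown law, and different arms are independent. Before the first round the policy also sees $N_k$ independent copies of $X$ from arm $k$, without rewards. We assume that
\begin{equation}\label{eq:scale}
\frac{\log M}{\log T}\to\ell\in[0,\infty),\qquad \frac{N_k}{\log T}\to\nu_k\in[0,\infty].
\end{equation}
These are the scales at which both resources are comparable to the number of exploratory pulls.

A \emph{profile} $\bP=(P_1,\dots,P_K)$ is a list of laws on $[0,1]^2$ that do not depend on $T$. Let $\mathcal E_T(\bP)$ be the set of instances in which, for every arm $k$, some model $m_k$ satisfies $(R,X^{m_k})\sim P_k$. We write $S=X^{m_k}$ for this benchmark model. Nothing is assumed about the other models, and the policy knows neither $\bP$ nor $m_k$. The quantity of interest is
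\[
\mathcal R_T(\pi,\bP)=\sup_{\mathcal E_T(\bP)}\E^\pi[\reg].
\]

\section{DF-UCB: algorithm and regret analysis}
\subsection{Distilling the library into one surrogate}\label{sec:forecast}
Fix an arm and let $(R_i,X_i)$ be its $i$-th observation. For an integer $b\ge1$, let $\G=\{0,1/b,\dots,1\}$, and let a tilde denote rounding \emph{up} to $\G$. A \emph{forecast} is a probability vector on $\G$ whose entries are positive multiples of $(b+1)^{-2}$. Let $\U$ be the set of forecasts, and put
\[
Z=(b+1)^2|\U|\le(b+1)^{2b+2}.
\]
We attach a random forecast $U_i\in\U$ to observation $i$, using $X_i$ and earlier observations but not $R_i$.

Each model tries to improve on our forecasts. Model $m$ predicts the rounded reward from our forecast $u$ and its own rounded output $s$ by Laplace's rule,
\[
L^m_i(r\mid u,s)=\frac{1+\#\{j<i:(U_j,\tilde X^m_j,\tilde R_j)=(u,s,r)\}}{b+1+\#\{j<i:(U_j,\tilde X^m_j)=(u,s)\}}.
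\]
Its weight $W^m_i$ is its likelihood ratio against our forecasts, and $\bar L_i$ is the weighted average of the predictions:
\[
W^m_i=\prod_{j\le i}\frac{L^m_j(\tilde R_j\mid U_j,\tilde X^m_j)}{U_j(\tilde R_j)},\qquad
\bar L_i(r\mid u,x)=\frac{\sum_mW^m_{i-1}L^m_i(r\mid u,\tilde x^m)}{\sum_mW^m_{i-1}}.
\]
We choose the forecast so that the total weight barely grows in expectation, whatever the reward is. Let $\kappa_i(\cdot\mid x)$ be a law on $\U$, picked by a fixed rule, that satisfies the linear inequalities
\begin{equation}\label{eq:lp}
\sum_{u\in\U}\kappa_i(u\mid x)\,\frac{\bar L_i(r\mid u,x)}{u(r)}\le1+\frac1b\qquad\text{for all }r\in\G.
\end{equation}
Draw $U_i$ from $\kappa_i(\cdot\mid X_i)$ with fresh randomness.

\begin{proposition}\label{prop:forecast}
System \eqref{eq:lp} always has a solution. Let $p^m_n$ be the empirical law of $(\tilde R_i,\tilde X^m_i,U_i)_{i\le n}$, viewed as a law of $(R,S,U)$. For every $n\ge1$ and $z>0$, with probability at least $1-e^{-z}$,
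\[
n\,I_{p^m_n}(R;S\mid U)\le\log M+\frac nb+Z\log(n+1)+z\qquad\text{for all }m\le M.
\]
\end{proposition}

The conditioning on $U$ is essential. An ordinary regret bound would say that the forecast is about as accurate as each model. Proposition \ref{prop:forecast} says that each model adds little \emph{to the forecast}, which is the property that the lower bound will match.

\subsection{DF-UCB algorithm}\label{sec:alg}
From now on $b$ is the largest integer with $(b+1)^{2b+2}\le(\log T)^{1/4}$, or $b=1$ if no positive integer qualifies. Thus $b\to\infty$, and $Z\le(\log T)^{1/4}$ for large $T$. For arm $k$ we use $N=\min\{N_k,\lfloor\log^2T\rfloor\}$ offline vectors $X'_1,\dots,X'_N$.

After $n$ pulls, let $\hat P_n$ be the empirical law of $(\tilde R_i,U_i)_{i\le n}$, and put $\bar\kappa_n=\frac1n\sum_{i\le n}\kappa_i$. Draw fresh independent forecasts $U'_j\sim\bar\kappa_n(\cdot\mid X'_j)$ for the offline units, and let $\hat G_n$ be their empirical law. With $\beta=\log T+\sqrt{\log T}$, define
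\begin{equation}\label{eq:index}
B_{k,n}=\max\bigl\{\E_QR:\ n\,D(\hat P_n\|Q)+N\,D(\hat G_n\|Q_U)\le\beta\bigr\}.
\end{equation}
Here $Q$ ranges over laws on $\G\times\U$, the maximum of the empty set is $-\infty$, and the second term is absent if $N=0$. For $n>\log^2T$ we set $B_{k,n}=+\infty$ instead.

\begin{proposition}\label{prop:cover}
For every instance and every $n\le\log^2T$,
\[
\P(B_{k,n}<\mu_k)\le\bigl((n+1)(N+1)\bigr)^Ze^{-\beta}.
\]
This holds for any kernels $\kappa_i$ that are determined by the arm's earlier online observations and forecasts.
\end{proposition}

The library size does not appear in this bound. As a safeguard we also use the Hoeffding index $H_{k,n}=\frac1n\sum_{i\le n}R_i+\sqrt{(\log T)/n}$, and we set
\begin{equation}\label{eq:final}
J_{k,n}=\min_{1\le i\le n}\min\{B_{k,i},H_{k,i}\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Defensive Forecasting Upper Confidence Bound (DF-UCB)}\label{alg:df}
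\begin{algorithmic}
\STATE \textbf{Initialization}: pull every arm once and compute $J_{k,1}$.
\FOR{$t=K+1$ to $T$}
\STATE Pull an arm $k$ that maximizes $J_{k,n_k(t-1)}$.
\STATE Draw the forecast for the new observation from \eqref{eq:lp} and update the weights of arm $k$.
\STATE Update the index of arm $k$ by \eqref{eq:index} and \eqref{eq:final}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
An \emph{extension} of $P_k$ is a law $\bar P$ of a triple $(R,S,U)$ with $(R,S)\sim P_k$, where $U$ takes values in a standard Borel space.

\begin{definition}\label{def:c}
Let $\mu_k<\mu^\star<1$. A number $c>0$ is \emph{feasible} for arm $k$ if some extension $\bar P$ of $P_k$ and some law $Q$ of $(R,U)$ with $R\in[0,1]$ satisfy
\begin{equation}\label{eq:feasible}
\E_QR\ge\mu^\star,\qquad c\,I_{\bar P}(R;S\mid U)\le\ell,\qquad c\,D(\bar P_{RU}\|Q)+\nu_k\,D(\bar P_U\|Q_U)\le1.
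\end{equation}
The supremum of the feasible numbers is denoted by $c^\star_k$.
\end{definition}

Data processing gives $c^\star_k\le1/\K^0_k$. Taking $U=S$ and mixing $P_k$ with a law under which $R=1$ and $S$ keeps its marginal shows that $c_k^\star>0$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:scale}. For every profile with a unique best arm and $\mu^\star<1$,
\[
\limsup_{T\to\infty}\frac{\mathcal R_T(\textnormal{DF-UCB},\bP)}{\log T}\le\sum_{k\ne k^\star}\Delta_k\,c^\star_k .
\]
\end{theorem}

The algorithm does not depend on $\bP$, so any model may serve as the benchmark. Three cases help to read the formula.
\begin{enumerate}
\item If $\nu_k=0$, then $c^\star_k=1/\K^0_k$. Take $U=S$, and let $Q$ change the law of $R$ while keeping that of $S$ given $R$.
\item If $\ell=0$, then $R$ and $S$ are independent given $U$, and by data processing the worst choice is $U=S$. Libraries of size $T^{o(1)}$ are therefore free.
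\item If $\nu_k=\infty$, then $Q$ must preserve the law of $U$. With $\ell=0$ this is the nonparametric counterpart of the Gaussian constant in \cite{JPZL}.
\end{enumerate}

For the converse we must exclude policies that gamble on one profile.

\begin{definition}[Uniformly good policies]\label{def:good}
A policy $\pi$ is \emph{uniformly good} if $\mathcal R_T(\pi,\bP)=o(T^a)$ for every profile $\bP$ and every $a>0$.
\end{definition}

Ordinary UCB is uniformly good, and so is DF-UCB (Appendix \ref{app:upper}).

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:scale}. For every uniformly good policy $\pi$ and every profile with a unique best arm and $\mu^\star<1$,
\[
\liminf_{T\to\infty}\frac{\mathcal R_T(\pi,\bP)}{\log T}\ge\sum_{k\ne k^\star}\Delta_k\,c^\star_k .
\]
\end{theorem}

The variable $U$ plays two roles. In Theorem \ref{thm:upper} it is the algorithm's forecast. In Theorem \ref{thm:lower} it is what the benchmark model has in common with its decoys. We now draw two explicit consequences, for an arm with $\mu_k<\mu^\star<1$.

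\begin{corollary}[The largest useful library]\label{cor:threshold}
Suppose arm $k$ has rewards in $\{0,1\}$, with $\mu_k>0$ and $\nu_k>0$. Then
\[
c^\star_k<\frac1{\kl(\mu_k,\mu^\star)}\qquad\text{if and only if}\qquad \ell<\frac{I_{P_k}(R;S)}{\kl(\mu_k,\mu^\star)}.
\]
\end{corollary}

The threshold is the same for all $\nu_k>0$. For example, let $\mu_k=0.5$ and $\mu^\star=0.55$, and let $S$ be the reward flipped with probability $0.3$. Even with unlimited offline data, a union bound loses the whole gain at $M=T^{0.2}$. By Corollary \ref{cor:threshold}, a gain can still be guaranteed at $M=T^{16}$, and cannot at $M=T^{17}$.

\begin{corollary}[A gap-free selection cost]\label{cor:variance}
Let $\sigma_k^2$ be the variance of $R$ and $\rho_k$ its correlation with $S$ under $P_k$ (zero if undefined). If $\delta_k=\Delta_k-(2\nu_k)^{-1/2}$ is positive, then
\[
c^\star_k\le\frac{2(1-\rho_k^2)\sigma_k^2}{\delta_k^2}+\frac{2+\sqrt\ell}{\delta_k}.
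\]
In particular, in Theorem \ref{thm:upper} with all $\nu_k=\infty$, the regret of DF-UCB is at most
\[
\sum_{k\ne k^\star}\Bigl(\frac{2(1-\rho_k^2)\sigma_k^2\log T}{\Delta_k}+2\log T+\sqrt{\log M\log T}\Bigr)+o(\log T).
\]
The square-root term cannot be removed. Let $S=R$ be a fair coin, $\nu_k=\infty$, $a=\ell/(2\log2)$ and $\Delta_k\le1/(2\sqrt{1+a})$. Then $|\Delta_kc^\star_k-\sqrt a|\le1$.
\end{corollary}

In the last example, a perfect model hidden in the worst library leaves a regret of $\sqrt{\tfrac12\log T\,\log_2M}$ on its arm, up to an error of $(1+o(1))\log T$.

\section{Extension: one model for all arms}
\subsection{Basic settings of a shared library}
Suppose now that $X$ describes the unit before treatment, so that it has the same law for all arms. Suppose also that one model $m$ satisfies $(R,X^m)\sim P_k$ for every arm $k$. Profiles are therefore restricted to have a common $S$-marginal. Let $\mathcal R^{\rm sh}_T(\pi,\bP)$ be the worst regret over these instances, and read Definition \ref{def:good} with $\mathcal R^{\rm sh}_T$. There are no offline data, and the library is much larger than before:
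\begin{equation}\label{eq:scale2}
\frac{\log M}{\log T}\to\infty,\qquad\frac{\log\log M}{\log T}\to\alpha\in[0,1).
\end{equation}
By Corollary \ref{cor:threshold}, treating the arms separately guarantees no gain for binary rewards at this size.

\subsection{DF-UCB algorithm for a shared library}
Algorithm \ref{alg:shared} first explores just enough to exploit safely for about $\log M\log T$ rounds. It trains the forecaster on those rounds and then finishes exploring.

\begin{algorithm}[ht]
\caption{DF-UCB for a shared library}\label{alg:shared}
\begin{algorithmic}
\STATE Set $T_1=\lceil\log M\log T\rceil$, $N=\lfloor\log^2T\rfloor$ and $T_0=\min\{T,K(T_1+N)\}$.
\STATE \textbf{Phase 1}: run Algorithm \ref{alg:df} with horizon $T_0$, one constant model and no offline data.
\STATE \textbf{Training}: let $j$ be a most pulled arm. Run the forecaster of Section \ref{sec:forecast}, with the full library, on the first $T_1$ observations of arm $j$, and put $\kappa=\bar\kappa_{T_1}$. Use the next $N$ vectors $X$ of arm $j$ as the offline pool.
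\STATE \textbf{Phase 2}: for $k\ne j$, compute $J_{k,n}$ for horizon $T$ from all observations of arm $k$, old and new, with $\kappa_i=\kappa$ for every $i$. For arm $j$ use $J_{j,n}=\min_{i\le n}H_{j,i}$. In each remaining round pull an arm with the largest index.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
Call a family $(\bar P_k)_{k\le K}$ of extensions of the laws $P_k$ \emph{admissible} if they share the law of $(S,U)$, and $R$ and $S$ are independent given $U$ under $\bar P_{k^\star}$. Define
\begin{gather*}
\K(\bar P_k)=\inf\bigl\{D(\bar P_{k,RU}\|Q):\ Q_U=\bar P_{k,U},\ \E_QR\ge\mu^\star\bigr\},\\
C_\alpha(\bP)=\sup_{(\bar P_k)\text{ admissible}}\ \sum_{k\ne k^\star}\Delta_k\max\Bigl\{\frac\alpha{\K^0_k},\ \frac1{\K(\bar P_k)}\Bigr\}.
\end{gather*}

\begin{theorem}\label{thm:shared}
Assume \eqref{eq:scale2}, and let $\bP$ have a unique best arm and $\mu^\star<1$. Algorithm \ref{alg:shared} is uniformly good and satisfies $\limsup_T\mathcal R^{\rm sh}_T/\log T\le C_\alpha(\bP)$. If every $F_k$ has finite support, then every uniformly good policy satisfies $\liminf_T\mathcal R^{\rm sh}_T/\log T\ge C_\alpha(\bP)$, even if it is given offline data.
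\end{theorem}

The first term of the maximum is the exploration that must precede training. The second is the total exploration needed once the surrogate is trained. The terms do not add, because early pulls are reanalyzed with the trained surrogate.

\begin{corollary}\label{cor:shared}
Let $\bar\rho_k=\max\bigl\{0,\,|\rho_k\rho_{k^\star}|-\sqrt{(1-\rho_k^2)(1-\rho_{k^\star}^2)}\bigr\}$. Then
\[
C_\alpha(\bP)\le\sum_{k\ne k^\star}\max\Bigl\{\frac{\alpha\Delta_k}{\K^0_k},\ \frac{2(1-\bar\rho_k^2)\sigma_k^2}{\Delta_k}+2\Bigr\}.
\]
\end{corollary}

So a variance reduction survives in the second term whenever $\rho_k^2+\rho_{k^\star}^2>1$.

\section{Conclusion}
For bounded rewards, we have determined the optimal first-order regret when the surrogate must be found in a library of polynomial size, for any amount of offline data and in the worst case over the other models. Model selection degrades the surrogate by a precise amount of information and leaves the confidence level unchanged. When one model serves all arms, exploitation can pay for the selection, and far larger libraries remain useful.

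The resolution $b$ grows very slowly. The algorithms therefore establish what is achievable, and we make no claim about their performance at practical horizons. Three questions remain open: the constant for a shared library of polynomial size, exact constants for infinite classes of given VC dimension, and optimal algorithms that access the library only through a training oracle.

\appendix
\section{Proof}
Throughout, we draw the observations and auxiliary randomness of every arm in advance. Quantities such as $B_{k,n}$ are then defined whether or not the arm is pulled $n$ times.

\subsection{Analysis of the forecaster and the index}
\begin{proof}[Proof of Proposition \ref{prop:forecast}]
Let $p$ be any law on $\G$. The positive integers $\lfloor b(b+1)p(r)\rfloor+1$, $r\in\G$, sum to at most $(b+1)^2$. Increase one of them until the sum equals $(b+1)^2$, and normalize. This gives $u\in\U$ with $p\le(1+1/b)u$, so
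\[
\sum_rp(r)\frac{\bar L_i(r\mid u,x)}{u(r)}\le1+\frac1b .
\]
The minimax theorem, for the matrix game with rows $u$ and columns $r$, now gives a solution of \eqref{eq:lp}.

The ratio $\sum_mW^m_i/\sum_mW^m_{i-1}$ equals $\bar L_i(\tilde R_i\mid U_i,X_i)/U_i(\tilde R_i)$. Given the past and $(R_i,X_i)$, its mean is at most $1+1/b$ by \eqref{eq:lp}. Hence $\E\sum_mW^m_n\le Me^{n/b}$. By Markov's inequality, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:W}
\log W^m_n\le\log M+n/b+z\qquad\text{for all }m.
\end{equation}

It remains to bound $W^m_n$ from below. Consider a pair $(u,s)$ that occurs $t$ times, with reward counts $(t_r)$ and empirical reward entropy $h$. Laplace's rule gives these rewards the probability
\[
\binom{t+b}{b}^{-1}\frac{\prod_rt_r!}{t!}\ge(t+1)^{-b}e^{-th}.
\]
Write $\mathrm{Ent}$ for entropy under $p^m_n$. Multiplying over the $(b+1)|\U|$ pairs shows that the numerator of $W^m_n$ is at least $(n+1)^{-Z}\exp(-n\,\mathrm{Ent}(R\mid U,S))$. By Gibbs' inequality, the denominator $\prod_jU_j(\tilde R_j)$ is at most $\exp(-n\,\mathrm{Ent}(R\mid U))$. Thus
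\[
\log W^m_n\ge n\,I_{p^m_n}(R;S\mid U)-Z\log(n+1),
\]
and \eqref{eq:W} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
The pair $(\hat P_n,\hat G_n)$ takes at most $((n+1)(N+1))^Z$ values. Fix a value $(p,g)$ that has positive probability and gives $B_{k,n}<\mu_k$. We show that its probability is at most $e^{-\beta}$.

Let $Q^\circ$ minimize $\Phi(Q)=nD(p\|Q)+ND(g\|Q_U)$ over the compact convex set $\mathcal C=\{Q:\E_QR\ge\mu_k\}$. The minimum is finite, because $\mathcal C$ contains the product of the law of $\tilde R$ and the uniform law on $\U$. It exceeds $\beta$ because $B_{k,n}<\mu_k$. Put $h=p/Q^\circ$ and $h'=g/Q^\circ_U$, with $0/0=0$. The derivative of $\Phi$ at $Q^\circ$ in the direction of any $Q\in\mathcal C$ is nonnegative, which reads
\begin{equation}\label{eq:foc}
n\,\E_Qh+N\,\E_Qh'\le n+N.
\end{equation}

Let $Q_i$ be the conditional law of $(\tilde R_i,U_i)$ given the arm's earlier online observations and forecasts, and let $\bar Q=\frac1n\sum_iQ_i$. Since $\tilde R_i\ge R_i$, we have $\bar Q\in\mathcal C$. Given the online observations and forecasts, the $U'_j$ are i.i.d.\ with law $\bar Q_U$. Integrating first over the offline units and then over $i=n,\dots,1$ shows that
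\[
Y=\prod_{i\le n}\frac{h(\tilde R_i,U_i)}{\E_{Q_i}h}\ \prod_{j\le N}\frac{h'(U'_j)}{\E_{\bar Q}h'}
\]
has mean at most one. By \eqref{eq:foc} with $Q=\bar Q$, the $n+N$ denominators have arithmetic mean at most one, so their product is at most one. On the event $(\hat P_n,\hat G_n)=(p,g)$, the product of the numerators is $e^{\Phi(Q^\circ)}>e^\beta$. So $Y>e^\beta$ almost surely on this event, and Markov's inequality applies.
\end{proof}

We will also use the following elementary bound. Let $n$ adapted random variables take values in a set of size at most $Z$. Let $\hat p$ be their empirical law and $\bar p$ the average of their conditional laws. Orthogonality of martingale differences gives $\E(\hat p(y)-\bar p(y))^2\le\E\bar p(y)/n$ for each value $y$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:l1}
\E\|\hat p-\bar p\|_1\le\sqrt{Z/n}.
\end{equation}

\subsection{Passing to the limit}\label{app:limit}
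The range of $U$ changes with $T$, so we move to a common space. Let $\mathcal V$ be the compact metrizable space of laws on $[0,1]^2$, with the weak topology. For a law $p$ of $(R,S,U)$, let $v_p(u)\in\mathcal V$ be a version of the conditional law of $(R,S)$ given $U=u$. To \emph{relabel by $p$} is to replace $U$ by $V=v_p(U)$, both in $p$ and in other laws involving the same variable $U$.

Relabeling preserves the laws of $R$ and $(R,S)$, and it does not increase divergences or $\ell^1$ distances. After relabeling, all laws live on fixed compact spaces. Finitely many sequences of them therefore converge weakly along a common subsequence. Along it the means of $R$ converge, and divergences can only drop in the limit, since $D$ is jointly weakly lower semicontinuous \cite[Lemma 1.4.3]{DE}. Conditional information behaves in the same way.

\begin{lemma}\label{lem:lsc}
Let $p_j$ be laws of $(R,S,U)$, each relabeled by itself. If the relabeled laws converge weakly to $\bar P$, then $I_{\bar P}(R;S\mid V)\le\liminf_jI_{p_j}(R;S\mid U)$.
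\end{lemma}
\begin{proof}
For continuous $f$ and $\psi$, each relabeled law satisfies
\[
\E[f(R,S)\psi(V)]=\E\Bigl[\psi(V)\int f\,dV\Bigr].
\]
Both integrands are continuous in $(R,S,V)$, so the identity also holds under $\bar P$. Hence under $\bar P$ the conditional law of $(R,S)$ given $V$ is $V$. The function $i(v)=D(v\|v_R\otimes v_S)$ is nonnegative and lower semicontinuous on $\mathcal V$. By the portmanteau theorem,
\[
I_{\bar P}(R;S\mid V)=\E_{\bar P}\,i(V)\le\liminf_j\E_{p_j}i(V)=\liminf_jI_{p_j}(R;S\mid U).\qedhere
\]
\end{proof}

Apply these facts to pairs $(\bar P,Q)$ that witness feasible numbers tending to $c^\star_k$. The limiting pair satisfies \eqref{eq:feasible} with $c=c^\star_k$. So the supremum in Definition \ref{def:c} is attained.

\subsection{Proof of regret upper bound}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
All estimates below are uniform over $\mathcal E_T(\bP)$.

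\textbf{Step 1: reduction to one index.} By Proposition \ref{prop:cover}, the probability that $B_{k^\star,n}<\mu^\star$ for some $n$ is at most
\[
(1+\log^2T)^{2Z+1}e^{-\beta}\le1/T
\]
for large $T$. By Hoeffding's inequality, the probability that $H_{k^\star,n}<\mu^\star$ for some $n\le T$ is also at most $1/T$. Outside these two events, an arm is never pulled again once its index is below $\mu^\star$.

Fix a suboptimal arm $k$ and let $\bar n_k=\lceil4\log T/\Delta_k^2\rceil$. Hoeffding's inequality gives $\P(H_{k,\bar n_k}\ge\mu^\star)\le T^{-2}$. Hence, for any $n\ge1$,
\begin{equation}\label{eq:excess}
\E\bigl(n_k(T)-n\bigr)_+\le\bar n_k\,\P(B_{k,n}\ge\mu^\star)+3.
\end{equation}
This step applies to every profile, and $n=1$ shows that DF-UCB is uniformly good. Now fix $c>c^\star_k$ and put $n=\lceil c\log T\rceil$. It suffices to show that $\P(B_{k,n}\ge\mu^\star)\to0$.

\textbf{Step 2: a good event.} Let $p=p^{m_k}_n$ and $\varepsilon_T=(\log T)^{-1/4}$. Consider the event on which
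\begin{enumerate}
\item[(i)] $n\,I_p(R;S\mid U)\le\log M+n/b+Z\log(n+1)+\sqrt{\log T}$;
\item[(ii)] $p_{RS}$ is within $\varepsilon_T$ in $\ell^1$ of the law of $(\tilde R,\tilde S)$;
\item[(iii)] $\|p_U-\hat G_n\|_1\le\varepsilon_T$ (required only if $\nu_k>0$).
\end{enumerate}
Its probability tends to one. For (i) this is Proposition \ref{prop:forecast}. For (ii) and (iii), use \eqref{eq:l1} and Markov's inequality. In (iii), both $p_U$ and $\hat G_n$ are compared with the law $\bar Q_U$ from the proof of Proposition \ref{prop:cover}. All the expected distances are $O((\log T)^{-3/8})$.

\textbf{Step 3: the index on the good event.} Suppose that, for infinitely many $T$, some instance has an outcome in the good event with $B_{k,n}\ge\mu^\star$. For each such outcome there is a law $Q_T$ with
\[
\E_{Q_T}R\ge\mu^\star,\qquad n\,D(p_{RU}\|Q_T)+N\,D(\hat G_n\|Q_{T,U})\le\beta.
\]
Relabel by $p$, and pass to a subsequence along which $p\to\bar P$ and $Q_T\to Q$ weakly. By (ii) and $b\to\infty$, the law $\bar P$ is an extension of $P_k$. Clearly $\E_QR\ge\mu^\star$. The right side of (i) is $(\ell+o(1))\log T$, so Lemma \ref{lem:lsc} gives $c\,I_{\bar P}(R;S\mid V)\le\ell$.

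If $\nu_k>0$, then $\hat G_n\to\bar P_V$ by (iii). If $\nu_k=0$, drop the offline term. In both cases, dividing by $\log T$ and using lower semicontinuity gives
\[
c\,D(\bar P_{RV}\|Q)+\nu_k\,D(\bar P_V\|Q_V)\le1.
\]
This includes $\nu_k=\infty$, where $D(\hat G_n\|Q_{T,U})\le\beta/N\to0$. So $c$ is feasible, contradicting $c>c^\star_k$. Therefore $B_{k,n}<\mu^\star$ on the good event for all large $T$, and \eqref{eq:excess} becomes
\begin{equation}\label{eq:excess2}
\E\bigl(n_k(T)-\lceil c\log T\rceil\bigr)_+=o(\log T).
\end{equation}
Let $c\downarrow c^\star_k$, multiply by $\Delta_k$ and sum over the arms.
\end{proof}

\subsection{Proof of regret lower bound}
We use the standard change of measure. Suppose an event $A$ is determined by data whose density under $\P$ relative to $\Q$ is $\Lambda$. Then, for every $\gamma$,
\begin{equation}\label{eq:com}
\P(A)\le\P(\Lambda>T^\gamma)+T^\gamma\,\Q(A).
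\end{equation}
The data may include latent variables that the policy does not see.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: the library.} For each suboptimal arm $k$, fix $0<c_k<c^\star_k$ and a pair $(\bar P_k,Q_k)$ that witnesses a larger feasible number. Since $D(\bar P_{k,RU}\|Q_k)\ge\K^0_k>0$, the last inequality in \eqref{eq:feasible} is strict at $c_k$. Modify $Q_k$ by resetting the reward to $1$ with a small probability $\epsilon$. This leaves $Q_{k,U}$ unchanged and raises the divergence by at most $-\log(1-\epsilon)$. As $\mu^\star<1$, we obtain
\begin{gather*}
\E_{Q_k}R>\mu^\star,\qquad c_kI_{\bar P_k}(R;S\mid U)\le\ell,\\
d_k:=c_kD(\bar P_{k,RU}\|Q_k)+\nu_kD(\bar P_{k,U}\|Q_{k,U})<1.
\end{gather*}

Generate a unit of arm $k$ as follows. Draw $(R,S,U)\sim\bar P_k$ and put $X^{m_k}=S$. Draw the other $M-1$ surrogates independently from a fixed version of $\bar P_k(S\in\cdot\mid U)$. For the best arm, draw $(R,S)\sim P_{k^\star}$ and let every model output $S$. Each choice of the indices $m_k$ gives an instance in $\mathcal E_T(\bP)$. Let $\P$ be the mixture in which these indices are independent and uniform.

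\textbf{Step 2: the alternative.} Fix a suboptimal arm $k$, and drop the subscript from $\bar P_k$ and $Q_k$. Put $n=\lfloor c_k\log T\rfloor$ and $A=\{n_k(T)\le n\}$. Define $\Q$ by changing arm $k$ alone: draw $(R,U)\sim Q$, and draw \emph{all} $M$ surrogates independently from $\bar P(S\in\cdot\mid U)$. Then $\Q$ is a mixture of instances from one fixed profile, in which $k$ is the unique best arm. On $A$ the regret there is at least a constant times $T-n$. Uniform goodness gives $\Q(A)\le T^{-1+o(1)}$.

\textbf{Step 3: the likelihood ratio.} The event $A$ is determined by the first $n$ online units and the offline units of arm $k$, the data of the other arms, and the policy's randomness. The last two have the same law under $\P$ and $\Q$. Include the latent variables $U_i$ and $U'_j$ of the online and offline units in the data.

Let $\bar P^0$ be the law with $(R,U)\sim\bar P_{RU}$ under which $S$ is drawn from $\bar P(S\in\cdot\mid U)$, conditionally independently of $R$. Since $I_{\bar P}(R;S\mid U)=D(\bar P\|\bar P^0)$ is finite, the density $w=d\bar P/d\bar P^0$ exists. The law of an offline unit does not depend on $m_k$. Hence
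\[
\Lambda=\prod_{i\le n}\frac{d\bar P_{RU}}{dQ}(R_i,U_i)\ \prod_{j\le N_k}\frac{d\bar P_U}{dQ_U}(U'_j)\ \cdot\ \frac1M\sum_{m\le M}\prod_{i\le n}w(R_i,X^m_i,U_i).
\]
By the law of large numbers, the first two products together equal $T^{d_k+o_\P(1)}$. (When $\nu_k=\infty$, we have $Q_U=\bar P_U$ and the second product equals one.)

For the last factor, condition on $m_k$. The term $m=m_k$ contributes
\[
M^{-1}\exp\bigl(nI_{\bar P}(R;S\mid U)+o_\P(\log T)\bigr)\le T^{o_\P(1)}.
\]
For $m\ne m_k$, the triples $(R_i,X^m_i,U_i)$ are i.i.d.\ with law $\bar P^0$, so their product has mean one. By Markov's inequality these terms together contribute $O_\P(1)$.

Thus $\P(\Lambda>T^\gamma)\to0$ for any $\gamma\in(d_k,1)$, and \eqref{eq:com} gives $\P(A)\to0$. This holds for every suboptimal arm under the same mixture $\P$. The expected regret under $\P$ is therefore at least $(1-o(1))\sum_{k\ne k^\star}\Delta_kc_k\log T$, and $\mathcal R_T(\pi,\bP)$ is at least as large. Let $c_k\uparrow c^\star_k$.
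\end{proof}

\subsection{Proof of the corollaries}
\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Write $d=\kl(\mu_k,\mu^\star)$. Replacing $R$ by a Bernoulli variable with mean $R$ leaves $\bar P_{RU}$, $Q_U$ and $\E_QR$ unchanged, and does not increase divergences. So we may take $R$ binary under $Q$, and $\K^0_k=d$.

If $\ell\ge I(R;S)/d$, a constant $U$ shows that $1/d$ is feasible. Conversely, suppose $c^\star_k=1/d$, and let $(\bar P,Q)$ attain it (Appendix \ref{app:limit}). Since $D(\bar P_{RU}\|Q)\ge d$ and $\nu_k>0$, condition \eqref{eq:feasible} forces $D(\bar P_{RU}\|Q)=d$ and $Q_U=\bar P_U$. By the chain rule, $\E_QR=\mu^\star$ and $Q_{U\mid R=r}=\bar P_{U\mid R=r}$ for $r=0,1$. Hence
\[
0=Q_U-\bar P_U=\Delta_k\bigl(\bar P_{U\mid R=1}-\bar P_{U\mid R=0}\bigr),
\]
so $U$ is independent of $R$. It follows that $\ell d\ge I(R;S\mid U)=I(R;S,U)\ge I(R;S)$.
\end{proof}

The other two corollaries rest on a Bernstein-type inequality.

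\begin{lemma}\label{lem:bern}
Let $f(U)=\E_{\bar P}[R\mid U]$, $v=\E_{\bar P}\var(R\mid U)$ and $c>0$. If $\E_Q[R-f(U)]\ge\delta$ and $c\,D(\bar P_{RU}\|Q)\le1$, then $c\delta\le1+\sqrt{2cv}$.
\end{lemma}
\begin{proof}
For $\lambda\in(0,1)$ put $h=1+\lambda(f(U)-R)$. We have $\log(1+x)\ge x-x^2/(2(1-\lambda))$ for $x\ge-\lambda$. The variational formula for the divergence gives
\[
\frac1c\ge\E_{\bar P}\log h-\log\E_Qh\ge\lambda\delta-\frac{\lambda^2v}{2(1-\lambda)}.
\]
With $s=\lambda/(1-\lambda)$ this reads $c\delta\le1+1/s+scv/2$. Take the infimum over $s>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:variance}]
Let $(\bar P,Q)$ witness a feasible $c$, and let $f$ and $v$ be as in Lemma \ref{lem:bern}. Pinsker's inequality gives $\E_Qf(U)\le\mu_k+(2\nu_k)^{-1/2}$, so $\E_Q[R-f(U)]\ge\delta_k$. Applied conditionally, it also gives
\begin{align*}
v&=\E\var(R\mid S,U)+\E\bigl(\E[R\mid S,U]-f(U)\bigr)^2\\
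&\le(1-\rho_k^2)\sigma_k^2+\tfrac12I(R;S\mid U)\le(1-\rho_k^2)\sigma_k^2+\frac\ell{2c}.
\end{align*}
Put $y=c\delta_k$ and $\xi=2(1-\rho_k^2)\sigma_k^2/\delta_k$. Lemma \ref{lem:bern} gives $y\le1+\sqrt{\xi y+\ell}$. Hence $y^2\le(2+\xi)y+\ell$, and so $y\le2+\xi+\sqrt\ell$. This proves the first claim, and Theorem \ref{thm:upper} gives the second.

For the fair coin, $I(R;S\mid U)$ is the conditional entropy of $R$. The binary entropy at $q$ is at least $4q(1-q)\log2$, so $2cv\le a$. Lemma \ref{lem:bern} gives $c\Delta_k\le1+\sqrt a$.

For the reverse bound we may assume $a>0$. Put $x=1/(2\sqrt{1+a})$ and $\epsilon=\Delta_k/x\le1$. Let $U$ be an erasure symbol with probability $\epsilon$, independently of $R$, and let $U=R$ otherwise. Let $Q$ agree with $\bar P_{RU}$, except that the coin has mean $\frac12+x$ on an erasure. Then
\[
\E_QR=\mu^\star,\qquad I(R;S\mid U)=\epsilon\log2,\qquad D(\bar P_{RU}\|Q)=\frac\epsilon2\log\Bigl(1+\frac1a\Bigr).
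\]
So $c=2a/\epsilon$ is feasible, and $c\Delta_k=a/\sqrt{1+a}\ge\sqrt a-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shared}]
Fix an admissible family and let $v=\E_{\bar P_k}\var(R\mid U)$. We claim that $v\le(1-\bar\rho_k^2)\sigma_k^2$. This is clear if $\bar\rho_k=0$, so assume $\bar\rho_k>0$. Put $Y=\E[S\mid U]$, which is the same function of $U$ for all arms. Under $\bar P_{k^\star}$ we have $\cov(R,S)=\cov(R,Y)$. Hence
\[
|\rho_{k^\star}|\le\sqrt{\var Y/\var S}=\operatorname{corr}(S,Y).
\]
The triangle inequality for angles in $L^2(\bar P_k)$ now gives
\[
|\operatorname{corr}(R,Y)|\ge\cos\bigl(\arccos|\rho_k|+\arccos|\rho_{k^\star}|\bigr)=\bar\rho_k,
\]
which proves the claim. Apply Lemma \ref{lem:bern} with $\delta=\Delta_k$ and $c\uparrow1/\K(\bar P_k)$. As in the previous proof, this yields $\Delta_k/\K(\bar P_k)\le2+2v/\Delta_k$.
\end{proof}

\subsection{Proof for a shared library}
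\begin{proof}[Proof of Theorem \ref{thm:shared}, upper bound]
By \eqref{eq:scale2}, $T_0\to\infty$ and $\log T_0=(\alpha+o(1))\log T$. In particular $T_0<T$ for large $T$. All estimates are uniform over the instances of the profile.

\textbf{Step 1: counting pulls.} Define the Phase 2 indices for every possible value of $j$. If $j\ne k$, then $\kappa$ is independent of the observations of arm $k$ and of the offline pool. The pool has the correct law because the features are shared. So Proposition \ref{prop:cover} applies conditionally on $\kappa$. A union bound over $j$ shows that the index of the best arm stays at or above $\mu^\star$, except with probability $O(1/T)$.

For a suboptimal arm, let $\tau_k$ be the smaller of $\bar n_k$ and the first $n$ at which its Phase 2 index is below $\mu^\star$. The index is nonincreasing in $n$. So, except with probability $O(1/T)$,
\begin{equation}\label{eq:max}
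n_k(T)\le\max\{n_k(T_0),\tau_k\}.
\end{equation}
This holds for every profile and proves uniform goodness.

Fix $\epsilon>0$. Applying \eqref{eq:excess2} to Phase 1 gives
\begin{equation}\label{eq:phase1}
\E\bigl(n_k(T_0)-(\alpha/\K^0_k+\epsilon)\log T\bigr)_+=o(\log T).
\end{equation}
Also $\P(j\ne k^\star)\le\sum_{k\ne k^\star}\E n_k(T_0)/N\to0$. Since $\tau_k=O(\log T)$, events of vanishing probability contribute $o(\log T)$ to $\E\tau_k$. It therefore suffices to study the indices built with $j=k^\star$.

\textbf{Step 2: a good event.} Call the multiples of $\lceil\epsilon\log T\rceil$ below $\bar n_k$ the checkpoints of arm $k$. Their number is bounded. Let $t_k\ge0$ be the largest checkpoint below $\tau_k$. Then $\tau_k\le t_k+\lceil\epsilon\log T\rceil$, and $B_{k,t_k}\ge\mu^\star$ if $t_k>0$.

Given $\kappa$, let $P^T_k$ be the law of $(\tilde R,\tilde S,U)$ for a fresh observation of arm $k$ with $U\sim\kappa(\cdot\mid X)$. These laws share their $(S,U)$-marginal. Let $p$ be the empirical law of $(\tilde R_i,\tilde S_i,U_i)$ over the $T_1$ training observations. The average of the conditional laws of these triples is $P^T_{k^\star}$. By Proposition \ref{prop:forecast} and \eqref{eq:l1}, there is a deterministic sequence $\varepsilon'_T\to0$ such that, with probability tending to one,
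\begin{enumerate}
\item[(i)] $I_p(R;S\mid U)\le\varepsilon'_T$ and $\|p-P^T_{k^\star}\|_1\le\varepsilon'_T$;
\item[(ii)] at each positive checkpoint $n$ of each suboptimal arm $k$, we have $\|\hat P_n-P^T_{k,RU}\|_1\le\varepsilon'_T$ and $\|\hat G_n-P^T_{k,U}\|_1\le\varepsilon'_T$.
\end{enumerate}

\textbf{Step 3: the limit.} We claim that on this event, for large $T$,
\begin{equation}\label{eq:claim}
\sum_{k\ne k^\star}\Delta_k\max\Bigl\{\frac\alpha{\K^0_k},\frac{t_k}{\log T}\Bigr\}\le C_\alpha(\bP)+\epsilon.
\end{equation}
Otherwise take a sequence of violating outcomes and relabel all laws by $p$. Pass to a subsequence along which $P^T_k\to\bar P_k$ for every arm, $t_k/\log T\to c_k$ for every suboptimal arm, and the maximizers in the definition of $B_{k,t_k}$ converge whenever $c_k>0$.

The limits $\bar P_k$ extend the laws $P_k$ and share their $(S,V)$-marginal. By (i), $p\to\bar P_{k^\star}$, and Lemma \ref{lem:lsc} gives $I_{\bar P_{k^\star}}(R;S\mid V)=0$. So the family is admissible. Suppose $c_k>0$, and let $Q$ be the limit of the maximizers. By (ii), $N/\log T\to\infty$ and lower semicontinuity,
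\[
\E_QR\ge\mu^\star,\qquad Q_V=\bar P_{k,V},\qquad c_kD(\bar P_{k,RV}\|Q)\le1.
\]
Thus $c_k\le1/\K(\bar P_k)$ for every suboptimal arm, and the left side of \eqref{eq:claim} has limit at most $C_\alpha(\bP)$. This contradiction proves the claim. Combine \eqref{eq:max}, \eqref{eq:phase1} and \eqref{eq:claim}, and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shared}, lower bound]
It suffices to work along a sequence of horizons on which $\mathcal R^{\rm sh}_T(\pi,\bP)=O(\log T)$.

\textbf{Step 1: a two-level library.} Fix an admissible family and put $M_1=\lfloor\sqrt M\rfloor$. For each unit, draw independent copies $U^1,\dots,U^{M_1}$ of $U$. Given them, draw the surrogates $X^{g,m}$, for $g,m\le M_1$, independently from the law of $S$ given $U=U^g$. Any remaining models output zero. One pair $(g^\star,m^\star)$ is chosen uniformly and is used for all units. Arm $j$ draws its reward from $\bar P_j(\cdot\mid S=X^{g^\star,m^\star},U=U^{g^\star})$. Call this mixture $\P$.

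Both alternatives below keep the law of the features. Offline data therefore never enter a likelihood ratio. Fix a suboptimal arm $k$.

\textbf{Step 2: the bound $1/\K(\bar P_k)$.} Let $0<c<1/\K(\bar P_k)$ and $n=\lfloor c\log T\rfloor$. As in the proof of Theorem \ref{thm:lower}, choose $Q$ with $Q_U=\bar P_{k,U}$, $\E_QR>\mu^\star$ and $d:=cD(\bar P_{k,RU}\|Q)<1$. Put $n'=\lceil\sqrt{\log M\log T}\rceil$, and let $A$ be the event that $n_k(T)\le n$ and $n_j(T)\le n'$ for all $j\ne k^\star$.

Under $\Q$, let arm $k$ draw its reward from $Q(\cdot\mid U=U^{g^\star})$, and let each other arm $j$ draw from $\bar P_j(\cdot\mid U=U^{g^\star})$. This is a mixture of instances from a fixed profile with best arm $k$, so $\Q(A)\le T^{-1+o(1)}$. By admissibility, arm $k^\star$ has the same law under $\P$ and $\Q$ given $g^\star$, whatever $m^\star$ is.

Take as data $g^\star$, the policy's randomness, all units of arm $k^\star$, the first $n$ units of arm $k$ and the first $n'$ units of each other suboptimal arm, with their latent variables. Then
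\[
\Lambda=\prod_{i\le n}\frac{d\bar P_{k,RU}}{dQ}(R_i,U^{g^\star}_i)\ \cdot\ \frac1{M_1}\sum_{m\le M_1}\prod\frac{\bar P_j(R\mid X^{g^\star,m},U^{g^\star})}{\bar P_j(R\mid U^{g^\star})}.
\]
The first product runs over the units of arm $k$. The last runs over the included units of all suboptimal arms, with $j$ denoting the arm of the unit.

The first factor is $T^{d+o_\P(1)}$. The products with $m\ne m^\star$ have mean one. The logarithm of the product with $m=m^\star$ is at most $\sum-\log\bar P_j(R\mid U^{g^\star})$. Since rewards are finitely valued, this nonnegative sum has mean $O(n')=o(\log M_1)$. So the second factor is $O_\P(1)$, and \eqref{eq:com} gives $\P(A)\to0$. Markov's inequality gives $\P(n_j(T)>n')\to0$ for $j\ne k^\star$. Hence $\P(n_k(T)\le c\log T)\to0$.

\textbf{Step 3: the bound $\alpha/\K^0_k$.} Suppose $\alpha>0$. Let $0<\alpha'<\alpha$ and $0<c'<\alpha'/\K^0_k$. Put $t=\lfloor T^{\alpha'}\rfloor$, $n=\lfloor c'\log T\rfloor$ and $A=\{n_k(t)\le n\}$. Choose a law $G$ with mean above $\mu^\star$ and $d':=c'D(F_k\|G)<\alpha'$.

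Under $\Q$, let all rewards be independent of the features, with law $G$ for arm $k$ and $F_j$ for each other arm. On $A$ the regret is at least a constant times $t-n$, so $\Q(A)\le T^{-\alpha'+o(1)}$. Take as data the policy's randomness, the first $n$ units of arm $k$ and the first $t$ units of each other arm. Then
\[
\Lambda=\prod_{i\le n}\frac{dF_k}{dG}(R_i)\ \cdot\ \frac1{M_1^2}\sum_{g,m\le M_1}\prod\frac{\bar P_j(R\mid X^{g,m},U^g)}{F_j(R)},
\]
where the last product runs over all included units.

The first factor is $T^{d'+o_\P(1)}$. The products with $g\ne g^\star$ have mean one. Let $q$ be the smallest positive atom of the laws $F_j$. The terms with $g=g^\star$ contribute at most $q^{-Kt}/M_1$, which tends to zero because $\log M_1=T^{\alpha+o(1)}$. So \eqref{eq:com} with $\gamma\in(d',\alpha')$ gives $\P(A)\to0$, and hence $\P(n_k(T)\le c'\log T)\to0$.

Steps 2 and 3 hold under the same mixture $\P$, for every suboptimal arm. Letting $c$, $c'$ and $\alpha'$ increase to their limits gives
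\[
\liminf_T\frac{\E_\P\,n_k(T)}{\log T}\ge\max\Bigl\{\frac\alpha{\K^0_k},\frac1{\K(\bar P_k)}\Bigr\}.
\]
Multiply by $\Delta_k$, sum over the arms, and take the supremum over admissible families.
\end{proof}

\end{document}
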